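# Limits of variance reduction in spike trains with weak dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative serial correlations between inter spike intervals (ISIs) reduce the variability of spike counts and make rate changes easier to detect. In the Multiple Filter Test for $m$-dependent ISIs, this effect enters through the long-run variance $\rho^2$. We ask how small $\rho^2$ can be when the ISI distribution and the range $m$ are given.

The answer is governed by the longest ISIs. We prove explicit lower bounds for every $m$ and construct processes that attain them as $m\to\infty$. This gives the exact constant for power-law tails, and the exact exponent for gamma, inverse Gaussian, Weibull and lognormal distributions. The optimum is in general out of reach of the usual models, in which each ISI is a function of a moving window of independent variables. For gamma ISIs with coefficient of variation $c$, the smallest $\rho^2$ is $\exp(-(1+o(1))m/c^2)$ among moving window models, but $\exp(-(2+o(1))m/c^2)$ among all $m$-dependent processes.

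## 1 Introduction

In many neurons, a long ISI tends to be followed by a short one. The spike count then varies less than in a renewal process with the same ISI distribution, which helps in the detection of weak signals (Ratnam and Nelson, 2000; Chacron et al., 2001; Farkhooi et al., 2009). Messer et al. (2017) exploit this in their Multiple Filter Test (MFT) for rate changes. For $m$-dependent ISIs $\{\xi_i\}$, they scale the test statistic with an estimate of
$$\rho^2=\operatorname{Var}(\xi_0)+2\sum_{\ell=1}^m\operatorname{Cov}(\xi_0,\xi_\ell),$$
and they observe a gain in power under negative correlations. Here we ask how large this gain can be, given the ISI distribution and $m$.

Covariances alone impose no limit, since a lag one correlation of $-1/2$ already gives $\rho^2=0$. Neither does the distribution alone: every distribution with a finite third moment is the marginal of a sequence whose partial sums have bounded variance (Wang and Wang, 2015). For the two constraints together, the closest result appears to be that of Janson (2015). He shows that $\rho^2=0$ forces $\xi_i=\mu+Z_i-Z_{i-1}$ with a stationary $(m-1)$-dependent sequence $Z$. One can deduce that $\rho^2>0$ for positive, unbounded ISIs, but this gives no quantitative bound. Extremal correlations of two-valued $1$-dependent sequences were studied by Gandolfi et al. (1989).

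Examples of $m$-dependent ISIs, including all three in Messer et al. (2017), are usually *block factors*, i.e., functions of a moving window of independent variables. Finitely dependent processes of other kinds were found by Aaronson et al. (1989), Burton et al. (1993) and Holroyd and Liggett (2016); see Chandgotia and Thorat (2026) for recent existence results. The distinction turns out to change the answer to our question.

The idea is as follows. Suppose that no ISI can fall short of the mean by more than $\Delta$. A long pause is correlated with only $m$ ISIs on either side, so at most $2m\Delta$ of it can be compensated. We show that block factors can essentially use only half of this allowance. General processes can use all of it, except when two pauses compete for the ISIs between them. Our main step is the construction of such processes, by signed weights that make $m$-dependence automatic.

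Section 2 contains the lower bounds and the main theorem. Section 3 evaluates them for common ISI distributions, and Section 4 discusses limitations. The constructions are carried out in the Appendix.

## 2 The minimal long-run variance under $m$-dependence

A sequence $\{\xi_i\}_{i\in\mathbb Z}$ is $m$-dependent if $\{\xi_i\}_{i\le j}$ and $\{\xi_i\}_{i>j+m}$ are independent for every $j$. It is a block factor of range $m$ if $\xi_i=f(U_i,\dots,U_{i+m})$ with i.i.d. $U_i$.

Let $F$ be a nondegenerate distribution on $[a,\infty)$ with mean $\mu$ and finite variance, where $a\ge0$ may represent a refractory period. For $\xi\sim F$ put
$$\Delta:=\mu-a,\qquad \bar F(x):=\mathbb P(\xi>x),\qquad \Lambda:=-\log\bar F,\qquad \Psi(x):=\mathbb E[(\xi-x)_+^2].$$

**Definition 2.1.** $V_m$ is the infimum of $\rho^2$ over all stationary $m$-dependent sequences with marginal $F$. $B_m$ is the infimum over all block factors of range $m$ with marginal $F$.

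Clearly $V_m\le B_m$. In all proofs we pass to $(\xi-a)/\Delta$, so that $a=0$ and $\mu=\Delta=1$. For jointly stationary, finitely dependent sequences we write $\langle X,Y\rangle:=\sum_{\ell}\operatorname{Cov}(X_\ell,Y_0)$ and $\rho^2(X):=\langle X,X\rangle$. Since $\rho^2(X)=\lim N^{-1}\operatorname{Var}(X_1+\dots+X_N)$, this form is positive semidefinite.

### 2.1 Lower bounds for every range

**Proposition 2.2.** *For all $m\ge1$ and all integers $n>m$,*
$$V_m\ge\Psi(\mu+2m\Delta),\tag{1}$$
$$V_m\ge\frac{\big(\mathbb E[(\xi-\mu-m\Delta)_+]\big)^2}{2m+2},\tag{2}$$
$$B_m\ge\frac{n-m}{n}\,\Psi(a+n\Delta).\tag{3}$$

**Proof:** For (1), let $c=2m+1$, $g_i=(\xi_i-c)_+$ and $r_i=\min(\xi_i,c)$. These variables are nonnegative and $\mathbb E[g_0+2r_0]\le2$. Hence
$$\rho^2(\xi)=\rho^2(r)+\langle g+2r,g\rangle\ge\mathbb E[(g_0+2c)g_0]-2(2m+1)\mathbb E[g_0]=\Psi(c).$$

For (2), let $g_i=(\xi_i-m-1)_+$, assume $\gamma:=\mathbb E[g_0]>0$, and put $Y_i=g_i(g_{i+m+1}-\gamma)$. By $m$-dependence,
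$$\operatorname{Cov}(\xi_\ell,Y_0)=\begin{cases}0,&\ell\le0,\\ \mathbb E[(\xi_\ell-1)g_0g_{m+1}]-\gamma\operatorname{Cov}(\xi_\ell,g_0),&1\le\ell\le m,\\ \gamma\operatorname{Cov}(\xi_{\ell-m-1},g_0),&\ell>m.\end{cases}$$
Summing and using $\xi_\ell\ge0$ gives $\langle\xi,Y\rangle\ge\gamma\operatorname{Cov}(\xi_0,g_0)-m\gamma^2=\gamma\Psi(m+1)$. The sequence $Y$ is i.i.d. along each residue class modulo $2m+2$, so $\rho^2(Y)\le(2m+2)\operatorname{Var}(Y_0)\le(2m+2)\Psi(m+1)^2$. The Cauchy–Schwarz inequality yields (2).

For (3), use the orthogonal decomposition $f=1+\sum_Sf_S$ of Hoeffding (1948). Here $S$ runs over the nonempty subsets of $\{0,\dots,m\}$, and $f_S$ depends on the coordinates in $S$ and has mean zero in each of them. For $\min S=0$, let $h_S$ be the sum of all $f_{S+t}$ with $S+t\subset\{0,\dots,m\}$, regarded as functions of the same $|S|$ arguments. Up to a bounded number of boundary terms,
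$$\sum_{i=1}^N(\xi_i-1)=\sum_{i=1}^N\sum_{\min S=0}h_S(U_{i+S}).\tag{4}$$
The terms on the right are orthogonal, so $\rho^2=\sum_S\mathbb E[h_S^2]$.

Now take $N=n$ and read the indices of $U$ modulo $n$. Each $\xi_i$ still has law $F$, and (4) holds exactly. Terms with different sets $i+S$ remain orthogonal. Within $i+S$, the element $i$ is preceded by a cyclic gap of at least $n-m$, so any given set arises from at most $n/(n-m)$ pairs $(i,S)$. Therefore
$$\frac{n}{n-m}\,n\rho^2\ \ge\ \mathbb E\Big[\Big(\sum_{i=1}^n\xi_i-n\Big)^2\Big]\ \ge\ n\Psi(n),$$
where the last step uses that $x\mapsto(x-n)_+^2$ is superadditive on $[0,\infty)$. $\square$

### 2.2 Sharp asymptotics

**Theorem 2.3.** *Let $F$ have a density that is positive and continuous on $(a,\infty)$. Then the following statements hold as $m\to\infty$.*

*(i) For every $\varepsilon\in(0,1)$, $\ B_m\le(1+o(1))\,\Psi((1-\varepsilon)m\Delta)$.*

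*(ii) If $\bar F$ is regularly varying with index $-\alpha<-2$, then*
$$V_m\sim\Psi(2m\Delta)\sim\frac{8m^2\Delta^2\,\bar F(2m\Delta)}{(\alpha-1)(\alpha-2)}.$$

*(iii) If $\Lambda$ is regularly varying with index $\beta\ge0$ and $\Lambda(x)/\log x\to\infty$, then*
$$-\log V_m\sim2^{\min(\beta,1)}\Lambda(m\Delta)\qquad\text{and}\qquad-\log B_m\sim\Lambda(m\Delta).$$

For the proof, we first build a sequence that makes room for long pauses, and then give it the correct marginal. Fix $\varepsilon\in(0,1/10)$ and let $\theta:=1-\varepsilon$. Constants $c,C,C'$ never depend on $m$.

**Definition 2.4.** A *template* is a family $Y=Y^{(m)}$, defined for large $m$, of stationary, nonnegative, $\lfloor\theta m\rfloor$-dependent sequences with mean $1$ such that
$$\mathbb P(Y_i=1\text{ for all }|i|\le m)\to1\qquad\text{and}\qquad Y_1+\dots+Y_m\le Cm.\tag{5}$$

**Lemma 2.5.** *For $F$ as in Theorem 2.3 there is $\eta\in(0,1/2)$, depending only on $F$ and $\varepsilon$, with the following property. Let $\kappa\in[1/2,2]$, and let $Y$ be a template with*
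$$\delta_m:=\sup_{\eta m\le x\le\kappa m}\frac{\bar F(x)}{\mathbb P(\theta(Y_0-1)\ge x)}\to0.\tag{6}$$
*Then $\sqrt{V_m}\le\rho(Y)+(1+o(1))\sqrt{\Psi(\kappa m)}$. If $Y$ is a block factor of range $\lfloor\theta m\rfloor$, the same bound holds for $\sqrt{B_m}$.*

**Lemma 2.6.** *Let $b\ge1$, let $K$ be a sufficiently large square, let $n=\lfloor(1-2\varepsilon)m/K\rfloor$, and let $\lambda=\lambda_m\to\infty$. There is a template with $\rho^2(Y)\le Cme^{-2\lambda}$ and*
$$\mathbb P(Y_0=2sn+1)\ge\frac cm\exp\Big(-\lambda\Big[\Big(\frac{2s}K\Big)^b+\frac1K\Big]\Big),\qquad s=1,\dots,K-2.\tag{7}$$

Both lemmas are proved in the Appendix.

**Proof of Theorem 2.3:** (i) Let $M=\lfloor\theta m\rfloor$ and mark each integer independently with probability $m^{-3/2}$. Let $G_i=(M-t_i)_+$, where $t_i\ge0$ is the distance from $i$ back to the last mark. Then $Y_i=1+G_i-G_{i-1}$ is a template and a block factor of range $M$, with $\rho(Y)=0$. We have $\mathbb P(Y_0=M+1)\sim m^{-3/2}$, whereas $\bar F(\eta m)=O(m^{-2})$. So Lemma 2.5 applies with $\kappa=1-2\varepsilon$. As $\varepsilon$ is arbitrary, (i) follows.

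In the remaining parts we use Lemma 2.6 and $\kappa=2-7\varepsilon$. For large $K$, and then large $m$, we have $2(K-2)\theta n\ge\kappa m$.

(ii) Karamata's theorem gives $\Psi(x)\sim2x^2\bar F(x)/((\alpha-1)(\alpha-2))$ (Bingham et al., 1987). The lower bound thus follows from (1). For the upper bound, take $b=1$ and define $\lambda$ by $e^{-(2-1/K)\lambda}=m\bar F(m)$. For $s=K-2$, the right side of (7) equals $ce^{2\lambda/K}\bar F(m)$. This gives (6), because $\bar F(\eta m)=O(\bar F(m))$. Moreover,
$$\rho^2(Y)\le Ce^{-\lambda/K}m^2\bar F(m)=o(\Psi(2m)).$$
Hence $\limsup V_m/\Psi(2m)\le(\kappa/2)^{2-\alpha}$, and we let $\varepsilon\to0$.

(iii) All moments of $F$ are finite. By Hölder's inequality, $\Psi(x)$ and $\mathbb E[(\xi-x)_+]$ are at most $\bar F(x)^{1-o(1)}$, and both are at least $\bar F(x+1)$. So both have logarithm $-(1+o(1))\Lambda(x)$. The claim for $B_m$ now follows from (i) and from (3) with $n=m+1$. From (1) and (2) we get
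$$\limsup\frac{-\log V_m}{\Lambda(m)}\le\min(2^\beta,2)=:2\tau.$$

For the converse, take $b=\max(\beta,1)$ and $\lambda=\tau(1-4\varepsilon)^b\Lambda(m)$. Note that $\tau x^b\le x^\beta$ on $(0,2]$. For $x\in[\eta,\kappa]$, let $s=\lceil xm/(2\theta n)\rceil\le K-2$. Then $2s/K\le x/(1-3\varepsilon)+2/K$ for large $m$. If $K$ is large in terms of $\eta$, $\varepsilon$ and $b$, it follows that
$$\lambda\big[(2s/K)^b+1/K\big]\le(1-\varepsilon/2)\,x^\beta\Lambda(m)\qquad\text{for all }x\in[\eta,\kappa].$$
On the other hand, $\Lambda(xm)\sim x^\beta\Lambda(m)$ uniformly on $[\eta,\kappa]$ (Bingham et al., 1987). Since $\Lambda(m)/\log m\to\infty$, (7) implies (6). Lemma 2.5 gives
$$\liminf\frac{-\log V_m}{\Lambda(m)}\ge\min\big(2\tau(1-4\varepsilon)^b,\kappa^\beta\big),$$
and the right side tends to $2\tau$ as $\varepsilon\to0$. $\square$

## 3 Application to common ISI distributions

The MFT divides the difference of the spike counts in two adjacent windows of length $h$ by an estimate of $(2h\rho^2/\mu^3)^{1/2}$. A rate step shifts this difference by an amount proportional to $h$. In the limit of long windows, the window length needed for a given signal to noise ratio is therefore proportional to $\rho^2$. Thus $\operatorname{Var}(\xi)/V_m$ is the largest factor by which serial dependence can shorten the window. Likewise, $V_m/\mu^2$ is the infimum of the asymptotic Fano factor.

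Theorem 2.3 (iii) gives the following asymptotic values, where $c$ is the coefficient of variation.

| ISI distribution | $-\log V_m$ | $-\log B_m$ |
|---|---|---|
| Exponential, with or without dead time | $2m$ | $m$ |
| Gamma | $2m/c^2$ | $m/c^2$ |
| Inverse Gaussian | $m/c^2$ | $m/(2c^2)$ |
| Weibull, $\bar F(x)=e^{-x^\beta}$ | $2^{\min(\beta,1)}(m\mu)^\beta$ | $(m\mu)^\beta$ |
| Lognormal, $\operatorname{Var}(\log\xi)=v$ | $(\log m)^2/(2v)$ | $(\log m)^2/(2v)$ |

In the first three rows, a block factor needs asymptotically twice the range of the best general process to reach the same variability.

Proposition 2.2 also applies to the small ranges seen in recordings. For exponential ISIs and $m=1$, (1) gives $\rho^2\ge2e^{-3}\mu^2$. The lag one correlation is then at least $-0.451$, and the window can be shortened by a factor of at most $10.1$. For block factors, (3) improves these values to $-0.433$ and $7.4$.

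## 4 Discussion

We have determined the asymptotic limit of variance reduction by dependence of range $m$ for the standard ISI distributions. Apart from the mean and the refractory period, only the tail of the distribution matters. For general processes, the limiting event is a single pause longer than $2m\Delta$ when $\beta\le1$, and a pair of pauses longer than $m\Delta$ when $\beta\ge1$. For block factors, a single pause longer than $m\Delta$ is already limiting. Restricting attention to moving window models can therefore misjudge the attainable variability by an exponentially large factor.

The matching constructions need large $m$ and are not meant as physiological models. We have not determined the exact optimum for a fixed small $m$, nor the constant in $B_m$ for power-law tails. For tails without regular variation, Proposition 2.2 and Theorem 2.3 (i) give only a bracket.

## Appendix: Proofs

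We first prove Lemma 2.6, by constructing a process on a coarse scale (Lemma A.1) and stretching it along a random partition (Lemma A.2). We then prove Lemma 2.5 with the help of a coupling (Lemma A.3).

The signed expansion in Lemma A.1 is inspired by the measure of Shearer (1985). The induction in its third step is the standard one for polymer partition functions (see Scott and Sokal, 2005).

**Lemma A.1.** *Fix $b\ge1$ and $K\ge4$. For large $\lambda$ there is a stationary $(K+4)$-dependent sequence $y$ with values in $\{0,\dots,2K\}$ and mean $1$, such that $\mathbb P(y_0\ne1)\to0$ as $\lambda\to\infty$, $\ \rho^2(y)\le2K^4e^{-2\lambda}$, and*
$$\mathbb P(y_0=2s+1)\ge2^{-2K-3}\exp\big(-\lambda[(2s/K)^b+1/K]\big),\qquad s=1,\dots,K-2.$$

**Proof:** *Step 1: A signed measure.* An *arm* has an *anchor* $i\in\mathbb Z$, a length $s\in\{1,\dots,K-2\}$ and a direction. A right arm occupies $[i,i+s]$, and a left arm occupies $[i-s,i]$. Two arms are *compatible* if they are disjoint or their anchors are at distance at least $K$.

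Compatible arms that intersect are called *partners*. They consist of a right arm anchored at some $i$ and a left arm anchored at some $j\ge i+K$. Their intersection lies in $[i+2,j-2]$ and contains the free ends of both arms. Among pairwise compatible arms, each has at most one partner, since two partners would intersect and have the same direction. Partners are *tight* if $j=i+K$.

A *diagram* in a finite interval $I$ consists of

- a set of pairwise compatible arms contained in $I$;
- a set of *bonds*, each joining a left arm anchored at some $i$ to a right arm anchored at $i+d$, where $1\le d\le K$, with no arm in two bonds;
- a state, *full* or *retracted*, for each arm.

A diagram $D$ defines a word $y(D)$, equal to $1$ outside its arms. Read from the anchor outwards, an arm of length $s$ writes
$$s+1,\,0,\,0,\dots,0\quad\text{if full},\qquad\qquad1,\,s-o,\,0,\dots,0\quad\text{if retracted}.$$
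Here $o$ is the number of sites shared with a tight partner, and $o=0$ if there is none. For a tight partner of length $t$ we have $o=s+t+1-K$, so $s-o\ge1$. Partners both write $0$ on their intersection, so the word is well defined.

Let $f(s)=(2s/K)^b$ and $\delta=1/(2K^2)$. An unbonded arm of length $s$ costs $f(s)+\delta s$. A bonded pair with lengths $s,t$ and anchor distance $d$ costs
$$f(\max\{s,t,s+t+d-K\})+\delta(s+t).$$
Summing these costs over $D$, we define
$$w(D)=(-1)^{\#\text{retracted arms}}\,e^{-\lambda\operatorname{cost}(D)},\qquad\nu_I(\phi)=\sum_Dw(D)\,\phi(y(D)).$$

*Step 2: Consistency and independence.* Switching the state of an arm reverses the sign of $w$. It changes the word only at the anchor and the adjacent site of that arm. Suppose $\phi$ depends only on the coordinates in a finite set $S$. Then all diagrams with an anchor at distance more than $1$ from $S$ cancel in pairs, by switching the leftmost such arm. Hence $\nu_I(1)=1$. Also, $\nu_I(\phi)$ does not depend on $I$ once $I$ contains the $K$-neighborhood of $S$, and this value is shift invariant.

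Let $\phi$ depend on coordinates $\le0$ and $\psi$ on coordinates $\ge K+3$. In $\nu_I(\phi\psi)$, we may discard all diagrams with an anchor in $[2,K+1]$. An arm anchored at a site $\le1$ and an arm anchored at a site $\ge K+2$ are always compatible, never bonded and never tight. The first does not affect $\psi$, and the second does not affect $\phi$. So the sum factorizes, and $\nu_I(\phi\psi)=\nu_I(\phi)\nu_I(\psi)$.

*Step 3: Positivity.* Call an arm *bad* if it is retracted and has no retracted partner. To *reduce* a bad arm, replace it by the full arm of the same direction and of length $s-o-1$, anchored at the site where it wrote $s-o$. Delete the arm if this length is $0$. Keep its bond, unless the arm is deleted or the anchor distance of the bond grows to $K+1$.

The result is again a diagram. Indeed, the arm has shrunk, it no longer meets a tight partner, and its anchor stays at distance at least $K$ from that of a non-tight partner. The word is unchanged, and so is the set of other bad arms.

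The cost falls by at least $\delta$. If a bond is kept, this holds because $s$ decreases and $s+t+d$ does not increase. If a bond with $d=K$ is dropped, it holds because $f(s+t)\ge f(s)+f(t)$. The remaining cases are immediate.

Reductions commute. Let $D^\circ$ be the result of reducing all bad arms of $D$. Its retracted arms come in pairs, so $w(D^\circ)>0$. It therefore suffices to prove, for every diagram $E$ without bad arms and for large $\lambda$, that
$$Z:=\sum_{D:\,D^\circ=E}\frac{w(D)}{w(E)}\ \ge\ 2^{-|I|}.\tag{8}$$

Divide the bad arms of $D$ into clusters, starting a new cluster whenever successive anchors are more than $R=3K$ apart. A reduction alters only one arm and its bond. Bonds span at most $K$ sites, and arms with anchors more than $2K$ apart are disjoint. Reductions in different clusters can therefore be made and undone independently, and their changes of cost add.

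Consequently, the diagrams in (8) correspond bijectively to families of single-cluster preimages of $E$ at mutual distance more than $R$, and the ratios $w(D)/w(E)$ multiply. The ratio $z_\gamma$ of a cluster $\gamma$ with $k$ arms satisfies $|z_\gamma|\le e^{-\lambda\delta k}$. Given $E$, a cluster is specified by its bad arms and their bonds. So at most $C^k$ clusters with $k$ arms have a given last anchor, where $C$ depends only on $K$.

Let $Z_t$ be the part of $Z$ in which all bad anchors are $\le t$. Then $Z_t=1$ for $t<\min I$, and
$$Z_t=Z_{t-1}+\sum_{\gamma\text{ with last anchor }t}z_\gamma\,Z_{t(\gamma)-R-1},$$
where $t(\gamma)\ge t-(k-1)R$ is the first anchor of $\gamma$. Suppose $Z_u\ge Z_{u-1}/2>0$ for all $u<t$. Then $0<Z_{t(\gamma)-R-1}\le2^{kR}Z_{t-1}$, and so
$$Z_t\ge Z_{t-1}\Big(1-\sum_{k\ge1}(C2^Re^{-\lambda\delta})^k\Big)\ge\frac{Z_{t-1}}2$$
once $\lambda$ exceeds a constant depending only on $K$. Induction gives (8).

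Thus each $\nu_I$ is a probability measure. By Step 2 and Kolmogorov's extension theorem, these measures define a stationary $(K+2)$-dependent sequence $y$.

*Step 4: Long-run variance.* Let $T=\sum_{i\in I}(y_i-1)$. An arm without a partner contributes $0$ to $T$. A pair $p$ of partners sharing $o_p$ sites contributes $T_p=o_p$ if it is not tight. If it is tight and has $r_p$ retracted arms, it contributes $T_p=o_p(1-r_p)$. The signed sum of $T_p$ over the four states of $p$ vanishes in both cases. The signed sum of $T_p^2$ is $0$ in the first case and $2o_p^2$ in the second.

Expand $T^2=\sum_{p,p'}T_pT_{p'}$ and sum over states, with arms and bonds fixed. Only diagrams consisting of a single tight pair survive, and such a pair cannot be bonded. By Step 2, $T$ differs by a bounded amount from a partial sum of the stationary sequence $y-1$. Since $\nu_I(T^2)=O(|I|)$, we obtain $\mathbb E[y_0]=1$ and
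$$\rho^2(y)=\lim_{|I|\to\infty}\frac{\nu_I(T^2)}{|I|}=2\sum_{s,t=1}^{K-2}(s+t+1-K)_+^2\,e^{-\lambda(f(s)+f(t)+\delta(s+t))}.$$
Nonzero terms have $s+t\ge K$, hence $f(s)+f(t)\ge2$ by convexity. This gives $\rho^2(y)\le2K^4e^{-2\lambda}$.

*Step 5: Large values.* The probability $\mathbb P(y_0\ne1)$ is a fixed finite sum of weights of nonempty diagrams, so it tends to $0$. Let $E$ consist of a full left arm anchored at $0$, bonded to a full right arm anchored at $1$, both of length $s$. Its cost is $f(s)+2\delta s\le f(s)+1/K$. By (8) with $I=[-K,K+2]$,
$$\mathbb P(y_0=y_1=s+1,\ y_2=0)\ge2^{-2K-3}e^{-\lambda(f(s)+1/K)}.$$
Finally, for all $j$ with $y_{j+1}\ne0$, simultaneously move the excess $(y_j-1)_+$ from $j$ to $j+1$. This adds at most $2$ to the range and preserves the mean, $\rho^2$, and the property $\mathbb P(y_0\neq1)\to0$. On the event above, it produces the value $2s+1$ at site $1$. $\square$

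Next we use Theorem 1 of Holroyd and Liggett (2016): there is a stationary $1$-dependent sequence with values in $\{1,2,3,4\}$ in which neighbors always differ. Passing from colorings to well spaced points is a standard device (Holroyd et al., 2017). Here we also need to control the range.

We will use the following observation. Take a stationary $r$-dependent random subset of $\mathbb Z$ with gaps at most $g$, and attach to its points, in order, an independent stationary $k$-dependent sequence. The marked set is stationary and $\max(r,kg)$-dependent. Indeed, a stretch of $kg$ sites contains at least $k$ points. Given the set, the marks on the two sides of the stretch are therefore independent, and the law on each side depends only on the points on that side.

**Lemma A.2.** *For all $n,L\in\mathbb N$ there is a stationary $64Ln$-dependent random subset of $\mathbb Z$ with all gaps in $[n,\,n+n/L+1]$.*

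**Proof:** We first construct, for $N=1,2,4,\dots$, a $28N$-dependent set with gaps in $[N,2N)$. For $N=1$ take $\mathbb Z$. Given the set for $N$, color its points with an independent Holroyd–Liggett sequence and keep the local maxima. These are between $2$ and $6$ points apart, so their gaps lie in $[2N,12N)$. Split each gap by a fixed rule into pieces with lengths in $[2N,4N)$. These operations use a window of radius $14N$, so the new range is at most $56N$.

Now choose $N\in[Ln,2Ln)$ and split each gap $g$ into $\lfloor g/n\rfloor\ge L$ pieces that are as equal as possible. The range becomes at most $32N$. $\square$

**Proof of Lemma 2.6:** Let $L=\sqrt K$. Divide $\mathbb Z$ into cells by Lemma A.2, and attach to the cells an independent sequence $y$ from Lemma A.1. In a cell with $y_j=0$, set $Y=0$ on the first $n$ sites. In a cell with $y_j\ge1$, set $Y=1+n(y_j-1)$ on the first site. Elsewhere set $Y=1$.

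For large $K$ and $m$, the range of $Y$ is at most $(K+6)(n+n/L+1)\le\theta m$. The interval $[-m,m]$ meets a bounded number of cells, which gives (5). The sum of $Y-1$ over cell $j$ is $n(y_j-1)$, and cells have length at least $n$. Hence $\mathbb E[Y_0]=1$ and $\rho^2(Y)\le n\rho^2(y)$. A cell starts at $0$ with probability at least $1/m$, which gives (7). $\square$

The next coupling uses uniform variables to adjust a sum. Their possible sums were characterized by Mao et al. (2019). We give a direct argument for the case needed here.

**Lemma A.3.** *Let $Q$ be a distribution on $[0,w]$ with mean $\mu_Q$ and with density at least $q\le1/2$ on $[1/2,3/2]$. Let $R$ be centered with $|R|\le1$. If $4w+10\le qn$, then on an extended probability space there are $n$ variables with law $Q$ and sum $n\mu_Q+R$.*

**Proof:** By a final random permutation, it suffices that the average of the $n$ marginals is $Q$. Let $k=\lceil w\rceil+1$ and $r=4k+2\le qn$. Write $Q=\frac rnU[\frac12,\frac32]+\frac{n-r}nQ'$.

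For $n-r$ of the variables, take the quantiles of $Q'$ at $(j-U)/(n-r)$, $j=1,\dots,n-r$, with a single independent uniform $U$. By telescoping, their sum deviates from its mean by at most $w$. After a shift, it remains to find $r$ variables with average marginal $U[0,1]$ and sum $r/2+R'$, where $R'$ is centered and $|R'|\le k$.

With a new uniform $U'$, let $N=\lfloor U'+R'\rfloor$. Then $\mathbb E[N]=0$ and $|N|\le k$. The variables $U'+R'-N$ and $1-U'$ are uniform and have sum $1+R'-N$.

For $j=1,\dots,k$, put $\sigma_j=\operatorname{sign}(N)\mathbf 1_{\{j\le|N|\}}$ and add two pairs $(W,\,1+\sigma_j/2-W)$. Here $W$ is uniform on $[0,\frac12]$, $[0,1]$ or $[\frac12,1]$ according as $\sigma_j=-1$, $0$ or $1$. These $4k$ variables have sum $2k+N$. Their average marginal is uniform because $\mathbb E[N]=0$. The total is $r/2+R'$. $\square$

**Proof of Lemma 2.5:** Let $p_0\in(0,1]$ be the minimum of the density of $F$ on $[1/2,3/2]$, and put
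$$L=\Big\lceil\frac{48}{\varepsilon p_0}\Big\rceil,\qquad\eta=\frac{\varepsilon p_0}{200L^2},\qquad n=\Big\lfloor\frac{\varepsilon m}{20L^2}\Big\rfloor,\qquad h=\Big\lfloor\frac{\varepsilon m}{10}\Big\rfloor.$$
We take $m$ large. All additional randomness comes from i.i.d. variables attached to the sites and independent of $Y$.

*Step 1: Long pauses.* Let $J_i=\theta(Y_i-1)_+$. Let $J_i'=J_i$ with probability $\delta_m$, and $J_i'=0$ otherwise. By (6), $J_0'$ stochastically dominates $\min(\xi\mathbf 1_{\{\xi>\eta m\}},\kappa m)$. A quantile coupling at each site gives variables $P_i$, distributed as $\xi\mathbf 1_{\{\xi>\eta m\}}$, with $\min(P_i,\kappa m)\le J_i'$. Call $i$ a *pause site* if $P_i>0$.

The excesses $e_i=(P_i-\kappa m)_+$ are independent given $Y$. Their conditional means $\bar e_i$ vanish unless $Y_i\ge\kappa m$. By (5), this happens for at most $4C$ indices with $0<|i|\le m$. Since $\mathbb P(e_0>0\mid Y)\le\delta_m$, the Cauchy–Schwarz inequality gives $\mathbb E[\bar e_0^2]\le\delta_m\Psi(\kappa m)$. By stationarity, $\sum_{0<|i|\le m}\mathbb E[\bar e_0\bar e_i]\le4C\,\mathbb E[\bar e_0^2]$, and so
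$$\rho^2(e)\le(1+4C\delta_m)\Psi(\kappa m).\tag{9}$$

*Step 2: A preliminary sequence.* Spread the unused part of each $J_i$ over $h$ sites by setting
$$u_i=1-\mathbb E[e_0]-\theta(1-Y_i)_++\frac1h\sum_{j=i-h+1}^{i}\big(J_j-\min(P_j,\kappa m)\big).$$
Then $u_i\ge\varepsilon/2$, and by (5) the $u_i$ are bounded uniformly in $m$. Let $Z_i$ be i.i.d. uniform on $[0,\varepsilon/4]$. At pause sites, put $X_i=P_i$. At any other site $i$, put
$$X_i=u_{i'+1}+\dots+u_i+Z_i-Z_{i'},$$
where $i'$ is the preceding non-pause site.

By (5), runs of pause sites have length at most $C/\eta$. So at non-pause sites, $X_i$ lies in a fixed interval $[\varepsilon/4,C']$, and it has density at most $4/\varepsilon$ given all variables other than $Z_i$. For fixed $m$, the partial sums of $X_i$ differ by a bounded amount from those of
$$1+\theta(Y_i-1)+e_i-\mathbb E[e_0].\tag{10}$$
In particular, $\mathbb E[X_0]=1$.

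*Step 3: Blocks.* Mark each site independently with probability $1/(Ln)$. After each mark, lay down up to $L^2$ consecutive blocks of $n$ sites, stopping before a block would contain a mark. The blocks are disjoint. Site $0$ is covered if there is no mark in $(-n,n)$ and some mark in $[-L^2n,-1]$. It is thus uncovered with probability at most $2/L+e^{-L}\le3/L$.

Call a block *quiet* if $Y=1$ at all sites within distance $h$ of it. On a quiet block, $X_i=1-\mathbb E[e_0]+Z_i-Z_{i-1}$.

Let $G$ be the law of $X_0$ restricted to the event that $0$ is neither a pause site nor in a quiet block. If $Y=1$ on $[-m,m]$, this event requires $0$ to be uncovered. That part of $G$ is supported in $[1/2,3/2]$ and has density at most $12/(\varepsilon L)\le p_0/4$. By (5), the rest of $G$ has density $o(1)$, uniformly on $[\varepsilon/4,C']$.

Hence $H=F|_{(0,\eta m]}-G$ is a positive measure with density at least $p_0/2$ on $[1/2,3/2]$. Its mass $\pi$ is the probability that $0$ lies in a quiet block. Since $X_0$ and $F$ both have mean $1$, the distribution $Q=H/\pi$ has mean $1-\mathbb E[e_0]$.

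*Step 4: The exact marginal.* The sum of $X$ over a quiet block $(i,i+n]$ is $n\mu_Q+R$, where $R=Z_{i+n}-Z_i$. The $Z_i$ are independent of $Y$ and of the blocks. As $4\eta m+10\le p_0n/2$, Lemma A.3 lets us replace the values in each quiet block by variables with law $Q$ and the same sum. We use the auxiliary randomness at the first site of the block.

The resulting stationary sequence $\xi$ has marginal $F|_{(\eta m,\infty)}+G+H=F$. Its partial sums still differ boundedly from those of (10), so $\rho(\xi)\le\rho(Y)+\rho(e)$. Together with (9), this is the required bound.

Finally, $\xi_i$ is a fixed function of $Y$ and the auxiliary variables within distance $\varepsilon m/2$ of $i$. Therefore $\xi$ is $m$-dependent. If $Y$ is a block factor of range $\lfloor\theta m\rfloor$, then $\xi$ is a block factor of range $m$. $\square$

## References

Aaronson, J., Gilat, D., Keane, M., and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17.

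Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Burton, R. M., Goulet, M., and Meester, R. (1993). On 1-dependent processes and $k$-block factors. *Ann. Probab.* 21.

Chacron, M. J., Longtin, A., and Maler, L. (2001). Negative interspike interval correlations increase the neuronal capacity for encoding time-dependent stimuli. *J. Neurosci.* 21.

Chandgotia, N. and Thorat, A. (2026). Finitely dependent processes on subshifts. arXiv:2605.02226.

Farkhooi, F., Strube-Bloss, M. F., and Nawrot, M. P. (2009). Serial correlation in neural spike trains: experimental evidence, stochastic modeling, and single neuron variability. *Phys. Rev. E* 79.

Gandolfi, A., Keane, M., and de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields* 80.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

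Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* 4.

Holroyd, A. E., Schramm, O., and Wilson, D. B. (2017). Finitary coloring. *Ann. Probab.* 45.

Janson, S. (2015). On degenerate sums of $m$-dependent variables. *J. Appl. Probab.* 52.

Mao, T., Wang, B., and Wang, R. (2019). Sums of standard uniform random variables. *J. Appl. Probab.* 56.

Messer, M., Costa, K. M., Roeper, J., and Schneider, G. (2017). Multi-scale detection of rate changes in spike trains with weak dependencies. *J. Comput. Neurosci.* 42.

Ratnam, R. and Nelson, M. E. (2000). Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals. *J. Neurosci.* 20.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5.

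Wang, B. and Wang, R. (2015). Extreme negative dependence and risk aggregation. *J. Multivariate Anal.* 136.
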